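\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}
\title{A Short Strong Converse Proof for $K$-Hop Testing Against Independence under a Markov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short proof of the strong converse of Hamad, Wigger, and Sarkiss for testing against independence over $K$ hops. The result concerns finite-alphabet memoryless sources that form a Markov chain along the network under the null hypothesis. It says that the achievable type-II error exponents are the same for all type-I error thresholds below one. Our proof carries out the steps of the weak converse on each sample path, under the original source law, and controls the fluctuations by the inequality $u\le 2^u$ and a variance bound. It needs no conditioned measure, typical sets, asymptotic Markov chains, cardinality bounds, or convergent subsequences. It yields a finite-blocklength bound with an $O(\sqrt n)$ remainder. With a Chernoff bound in place of the variance bound, it also yields the exponentially strong converse.
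\end{abstract}

\section{Introduction}

A strong converse asserts that tolerating a fixed error probability below one does not improve the asymptotic performance of a system. For point-to-point problems, such as channel coding \cite{Wolfowitz}, it often suffices to show that a log-likelihood ratio concentrates. Network problems whose solutions involve an auxiliary random variable have usually been treated with heavier tools: the blowing-up lemma \cite{AGK}, variational characterizations \cite{Oohama}, reverse hypercontractivity \cite{LHV}, or a change of measure \cite{GuEffros,TW}.

We consider distributed testing against independence over a line of $K$ rate-limited links, where every receiving terminal guesses the hypothesis. Ahlswede and Csisz\'ar \cite{AC} found the optimal type-II error exponent for $K=1$ and proved the strong converse. For sources that form a Markov chain along the line, Salehkalaibar, Wigger, and Wang \cite{SWW} found the exponents region under vanishing type-I error probabilities. Cao, Zhou, and Tan \cite{CZT} obtained a strong converse for $K=2$ by combining \cite{LHV} and \cite{TW}. Hamad, Wigger, and Sarkiss \cite{HWS} settled the case of arbitrary $K$, and later proved an exponentially strong version \cite{HWS23}. Their proof, the simplest one we know of, conditions the sources on the typical part of an acceptance region. The conditioned sources are in general neither memoryless nor Markov. Most of the work goes into recovering both properties asymptotically and then passing to a limiting distribution by the Carath\'eodory and Bolzano--Weierstrass theorems.

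In this paper, we reprove the theorem of \cite{HWS}, for the same finite-alphabet Markov model, without modifying the source law. There is then nothing to recover. The proof rests on two observations. First, up to small fluctuations, each hop increases the log-likelihood ratio by at most one information density, which involves only that hop. Second, on each sample path, the $n$ successive posteriors of the source letters given the message and the past form a nearly admissible test channel, and this bounds the information density. The whole converse consists of Lemma~\ref{lem:rules} and Section~\ref{sec:proof}, and it invokes no earlier converse, weak or strong.

Several ingredients have precedents. Comparing likelihood ratios instead of their means is the information-spectrum method \cite{Han}, and our recursion over the hops is a sample-path form of the divergence recursion in \cite{HWS}. The likelihood-ratio comparisons in \eqref{eq:rate} and \eqref{eq:output} below appear in Oohama's work on the one-helper source coding problem \cite[Lemmas~1--4]{Oohama}, where they are followed by a recursion over tilted measures and a variational characterization. The view of an auxiliary variable as a mixture of posteriors is found in \cite{WW}, and martingale proofs of strong converses are classical for channels with feedback \cite{Kemperman}. Zhou \cite{Zhou} recently combined posterior decompositions with martingales to obtain the exact second-order asymptotics of the Wyner--Ziv problem. That paper also reports a second-order converse by Cao for the one-helper problem, which we have not seen. For a single hop, remainders of order $\sqrt n$ are known \cite{Oohama,LHV}, and we claim no priority for them. Our contribution is the short and elementary route to the $K$-hop theorem.

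\textit{Notation:} Alphabets are finite, and source letters of probability zero are discarded. Logarithms are to base $2$, and $u^+:=\max\{u,0\}$. Messages $\M$ are bit-strings of length $\len(\M)$. An expression such as $P(Y^n|\M)$ denotes the random variable obtained by evaluating the pmf $P_{Y^n|\M}$ at $(Y^n,\M)$. The letter $c$ denotes constants that may change from line to line. They depend only on the source pmf, and not on the blocklength $n$, the rates, or the code.

\section{Inequalities up to Fluctuations}

\subsection{Two Rules}
For random variables $A$ and $B$ defined at blocklength $n$, we write
\begin{equation}\label{eq:order}
A\preceq B \quad\text{if}\quad \E\big[(A-B)^+\big]\le c\sqrt n .
\end{equation}
This relation is implied by $A\le B$ and is transitive. Such relations can be added and multiplied by positive constants. Moreover, $A\preceq B$ is the same as $(A-B)^+\preceq 0$.

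\begin{lemma}\label{lem:rules}
(a) If $\E[2^{A-B}]\le c$, then $A\preceq B$.

(b) Let $(V_t,Z_t)$, $t=1,\ldots,n$, be such that $V_t$ determines $(V_i,Z_i)$ for all $i<t$, and $\E[Z_t^2]\le c$. Then
\begin{equation}
\sum_{t=1}^n Z_t\preceq\sum_{t=1}^n\E[Z_t|V_t]\preceq\sum_{t=1}^n Z_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Rule (a) holds because $u^+\le 2^u$. In (b), the differences $Z_t-\E[Z_t|V_t]$ are orthogonal and have second moments at most $c$. Their sum thus has mean absolute value at most $\sqrt{cn}$.
\end{IEEEproof}

\subsection{Warm-Up: Lossless Source Coding with Side-Information}
The following classical argument \cite{Han} illustrates the notation and is not needed later. Let $(X^n,Y^n)$ be i.i.d.\ $\sim P_{XY}$. A decoder estimates $X^n$ from $Y^n$ and one of $2^{nR}$ messages. Let $\mathcal A$ be the event that it succeeds, and let $S:=-\log P(X^n|Y^n)$. Rule (b) with $V_t=(X^{t-1},Y^{t-1})$ gives $nH(X|Y)\preceq S$. For each $y^n$, at most $2^{nR}$ sequences $x^n$ are decoded correctly, so
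\begin{equation}
\E[\one_{\mathcal A}(S-nR)]\le\E[\one_{\mathcal A}2^{S-nR}]\le1 .
\end{equation}
Together, $\Pr[\mathcal A]\cdot n(H(X|Y)-R)\le 1+c\sqrt n$. Hence $\Pr[\mathcal A]\to0$ whenever $R<H(X|Y)$.

\section{Testing Against Independence over $K$ Hops}

Terminal $k\in\{0,\ldots,K\}$ observes a sequence $Y_k^n$. Depending on the hypothesis $\mathcal H\in\{0,1\}$, the tuple $(Y_0^n,\ldots,Y_K^n)$ is i.i.d.\ according to
\begin{subequations}\label{eq:model}
\begin{IEEEeqnarray}{rl}
\mathcal H=0:\quad & P_{Y_0}P_{Y_1|Y_0}\cdots P_{Y_K|Y_{K-1}},\label{eq:markov}\\
\mathcal H=1:\quad & P_{Y_0}P_{Y_1}\cdots P_{Y_K},
\end{IEEEeqnarray}
\end{subequations}
where the $P_{Y_k}$ are the marginals of \eqref{eq:markov}. Let $\M_0$ be the empty string. For $k\in\{1,\ldots,K\}$, Terminal $k-1$ sends to Terminal $k$ the message
\begin{equation}\label{eq:code}
\M_k=\phi^{(n)}_{k-1}(Y_{k-1}^n,\M_{k-1}),\qquad \len(\M_k)\le nR_k,
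\end{equation}
and Terminal $k$ guesses $\hat{\mathcal H}_k=g_k^{(n)}(Y_k^n,\M_k)\in\{0,1\}$. We call this collection of functions a code. Its type-I and type-II error probabilities are
\begin{IEEEeqnarray}{rCl}
\alpha_{k,n}&:=&\Pr[\hat{\mathcal H}_k=1|\mathcal H=0],\\
\beta_{k,n}&:=&\Pr[\hat{\mathcal H}_k=0|\mathcal H=1].
\end{IEEEeqnarray}

\begin{definition}
Let $\bR=(R_1,\ldots,R_K)\in[0,\infty)^K$ and $\beps=(\epsilon_1,\ldots,\epsilon_K)\in[0,1)^K$. The exponents region $\mathcal E^*(\bR,\beps)$ is the closure of the set of tuples $(\theta_1,\ldots,\theta_K)$ for which some sequence of codes satisfies, for every $k$,
\begin{equation}
\varlimsup_{n\to\infty}\alpha_{k,n}\le\epsilon_k,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_{k,n}}\ge\theta_k .
\end{equation}
\end{definition}

\subsection{Known Results}

\begin{definition}
For $\ell\in\{1,\ldots,K\}$ and $R\ge0$, let
\begin{equation}\label{eq:eta}
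\eta_\ell(R):=\max_{P_{U|Y_{\ell-1}}\colon I(U;Y_{\ell-1})\le R} I(U;Y_\ell),
\end{equation}
where $U\to Y_{\ell-1}\to Y_\ell$ and $U$ has an arbitrary finite alphabet. Set $\Theta_k:=\sum_{\ell=1}^k\eta_\ell(R_\ell)$ and
\begin{equation}
\mathcal B(\bR):=\{(\theta_1,\ldots,\theta_K)\colon \theta_k\le\Theta_k\text{ for all }k\}.
\end{equation}
\end{definition}

\begin{theorem}[Achievability \cite{SWW}]\label{thm:ach}
Under \eqref{eq:model}, if all rates are positive, then $\mathcal B(\bR)\subseteq\mathcal E^*(\bR,\mathbf 0)$.
\end{theorem}

The standard scheme is recalled in the Appendix. The theorem that we reprove is the following \cite[Theorem~5]{HWS}.

\begin{theorem}[Strong converse]\label{thm:main}
Under \eqref{eq:model}, for all $K\ge1$, $\bR\in[0,\infty)^K$, and $\beps\in[0,1)^K$,
\begin{equation}\label{eq:main}
\mathcal E^*(\bR,\beps)=\mathcal E^*(\bR,\mathbf 0)\subseteq\mathcal B(\bR).
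\end{equation}
The inclusion is an equality if all rates are positive.
\end{theorem}

\begin{remark}
Two conditions are made explicit here. The Markov condition \eqref{eq:markov} is announced in the abstract of \cite{HWS} and used in its proof, but is not displayed in its setup. Also, \cite{HWS} states equality with $\mathcal B(\bR)$ without excluding zero rates. Under \eqref{eq:code}, achievability can then fail: $R_2=0$ forces $\theta_2\le0$ even if $\eta_1(R_1)>0$. If link $k$ may instead carry $nR_k+1$ bits, equality holds at all rates. The extra bit changes only a constant in \eqref{eq:rate}, and it lets the scheme of the Appendix use a constant $U_k$ and a single codeword on a zero-rate link.
\end{remark}

\subsection{A Finite-Blocklength Converse}

We obtain Theorem~\ref{thm:main} from the following bound.

\begin{theorem}\label{thm:finite}
Under \eqref{eq:model}, there is a constant $c$, depending only on the source pmf, such that for all $n\ge1$, all rates, every code, and every $k$ with $\alpha_{k,n}<1$,
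\begin{equation}\label{eq:finite}
\log\frac1{\beta_{k,n}}\le n\sum_{\ell=1}^k\eta_\ell(R_\ell)+\frac{c\sqrt n}{1-\alpha_{k,n}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Divide \eqref{eq:finite} by $n$ and let $n\to\infty$. This gives $\mathcal E^*(\bR,\mathbf 0)\subseteq\mathcal E^*(\bR,\beps)\subseteq\mathcal B(\bR)$. For positive rates, Theorem~\ref{thm:ach} makes the three sets equal.

If $R_j=0$, then $\M_j$ is empty and $\beta_{j,n}=1-\alpha_{j,n}$, so the best exponent at Terminal $j$ is $0$ for every $\epsilon_j<1$. Terminal $j$ then acts as the first terminal of a separate network of the form \eqref{eq:model}. Applying the positive-rate case to each piece of the line shows that the region is again independent of $\beps$.
\end{IEEEproof}

\section{Strong Converse Proof of Theorem~\ref{thm:finite}}\label{sec:proof}

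The proof uses one lemma about a single hop, which is proved in Section~\ref{sec:hop}. For a pmf $P_{XY}$, let $\eta(R)$ be defined as in \eqref{eq:eta} with $(X,Y)$ in place of $(Y_{\ell-1},Y_\ell)$.

\begin{lemma}\label{lem:hop}
Let $(X^n,Y^n)$ be i.i.d.\ $\sim P_{XY}$ and $R\ge0$. Let $\M$ take at most $2^{nR+1}$ values and satisfy $\M\to X^n\to Y^n$. Then
\begin{equation}
\log\frac{P(Y^n|\M)}{P(Y^n)}\preceq n\eta(R).
\end{equation}
\end{lemma}

Fix a code. Let $P$ and $Q$ be the laws of the sources and messages under $\mathcal H=0$ and $\mathcal H=1$. Unmarked expectations, including those in \eqref{eq:order}, are under $P$. The log-likelihood ratio at Terminal $\ell$ is
\begin{equation}
\Lambda_\ell:=\log\frac{P(\M_\ell,Y_\ell^n)}{Q(\M_\ell,Y_\ell^n)},\qquad \ell\in\{0,\ldots,K\}.
\end{equation}
It is finite $P$-almost surely, because every tuple of source sequences has positive $Q$-probability. Writing out the expectation shows that every function $f\ge0$ of $(\M_\ell,Y_\ell^n)$ satisfies
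\begin{equation}\label{eq:lr}
\E\big[f\,2^{-\Lambda_\ell}\big]\le\E_Q[f].
\end{equation}

Let $\ell\ge1$. The message $\M_\ell$ is a function of $(Y_0^n,\ldots,Y_{\ell-1}^n)$. Under $Q$ it is therefore independent of $Y_\ell^n$, and
\begin{equation}\label{eq:split}
\Lambda_\ell=\log\frac{P(\M_\ell)}{Q(\M_\ell)}+\log\frac{P(Y_\ell^n|\M_\ell)}{P(Y_\ell^n)} .
\end{equation}
The ratio $P(\M_\ell)/Q(\M_\ell)$ is a function of $(\M_{\ell-1},Y_{\ell-1}^n)$ with $Q$-mean one. By \eqref{eq:lr} for $\ell-1$ and Rule (a), the first term in \eqref{eq:split} is $\preceq\Lambda_{\ell-1}$. Under $P$, condition \eqref{eq:markov} gives $\M_\ell\to Y_{\ell-1}^n\to Y_\ell^n$, and there are fewer than $2^{nR_\ell+1}$ strings of length at most $nR_\ell$. By Lemma~\ref{lem:hop}, the second term is $\preceq n\eta_\ell(R_\ell)$. Thus $\Lambda_\ell\preceq\Lambda_{\ell-1}+n\eta_\ell(R_\ell)$, and since $\Lambda_0=0$,
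\begin{equation}\label{eq:Lambda}
\Lambda_k\preceq n\Theta_k .
\end{equation}

Now let $\mathcal A:=\{\hat{\mathcal H}_k=0\}$. Since $P(\mathcal A)=1-\alpha_{k,n}>0$, also $Q(\mathcal A)=\beta_{k,n}>0$. By $u\le2^u$ and \eqref{eq:lr},
\begin{equation}
\E\Big[\one_{\mathcal A}\Big(\log\frac1{\beta_{k,n}}-\Lambda_k\Big)\Big]
\le\frac{\E[\one_{\mathcal A}2^{-\Lambda_k}]}{\beta_{k,n}}\le1 .
\end{equation}
By \eqref{eq:Lambda}, $\E[\one_{\mathcal A}(\Lambda_k-n\Theta_k)]\le c\sqrt n$. The sum of these two bounds is
\begin{equation}
(1-\alpha_{k,n})\Big(\log\frac1{\beta_{k,n}}-n\Theta_k\Big)\le1+c\sqrt n,
\end{equation}
which proves \eqref{eq:finite}.

\subsection{Proof of Lemma~\ref{lem:hop}}\label{sec:hop}

From here on, subscripts denote time, and sums over $t$ run from $1$ to $n$. Let $W:=P_{Y|X}$ and $V_t:=(\M,X^{t-1},Y^{t-1})$, and define the random pmfs
\begin{IEEEeqnarray}{rCl}
\pi_t(x)&:=&P(X_t=x\,|\,\M,X^{t-1}),\\
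\sigma_t(y)&:=&\sum_x\pi_t(x)W(y|x).
\end{IEEEeqnarray}
The Markov chain gives $P(\m,x^t,y^t)=P(\m,x^t)\prod_{i\le t}W(y_i|x_i)$. Hence, given $V_t$, the letter $X_t$ has pmf $\pi_t$ and the letter $Y_t$ has pmf $\sigma_t$. The three variables
\begin{equation}\label{eq:Z}
\one\{X_t=x\},\qquad\log\frac{\pi_t(X_t)}{P_X(X_t)},\qquad\log\frac{\sigma_t(Y_t)}{P_Y(Y_t)}
\end{equation}
thus have conditional means $\pi_t(x)$, $D(\pi_t\|P_X)$, and $D(\sigma_t\|P_Y)$. Their second moments are at most $c$, because $u\log^2u$ is bounded on $(0,1]$. So Rule (b) applies to each of them. Marking the rule used at each step, we obtain
\begin{IEEEeqnarray}{rCl}
\sum_t\pi_t(x)&\overset{(b)}{\preceq}&\sum_t\one\{X_t=x\}\overset{(b)}{\preceq}nP_X(x),\label{eq:marginal}\\
\sum_tD(\pi_t\|P_X)&\overset{(b)}{\preceq}&\sum_t\log\frac{\pi_t(X_t)}{P_X(X_t)}=\log\frac{P(X^n|\M)}{P(X^n)}\nonumber\\
&\le&\log\frac1{P(\M)}\overset{(a)}{\preceq}nR,\label{eq:rate}\\
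\log\frac{P(Y^n|\M)}{P(Y^n)}&\overset{(a)}{\preceq}&\sum_t\log\frac{\sigma_t(Y_t)}{P_Y(Y_t)}\overset{(b)}{\preceq}\sum_tD(\sigma_t\|P_Y).\IEEEeqnarraynumspace\label{eq:output}
\end{IEEEeqnarray}
The last step of \eqref{eq:marginal} uses $X^{t-1}$ in place of $V_t$. In \eqref{eq:rate}, Rule (a) applies because $\E[1/P(\M)]\le2^{nR+1}$. In \eqref{eq:output}, it applies because
\begin{equation}
\E\bigg[\prod_{t=1}^n\frac{P(Y_t|\M,Y^{t-1})}{\sigma_t(Y_t)}\bigg]\le1 :
\end{equation}
given $V_t$, the first $t-1$ factors are fixed and the $t$-th has mean at most one.

It remains to bound the right-hand side of \eqref{eq:output}. We first note that every Markov chain $U\to X\to Y$ with $(X,Y)\sim P_{XY}$ satisfies
\begin{equation}\label{eq:erase}
I(U;Y)\le\eta(R)+\big(I(U;X)-R\big)^+ .
\end{equation}
For $I(U;X)\le R$, this is the definition of $\eta$. Otherwise, keep $U$ with probability $\lambda:=R/I(U;X)$ and erase it with probability $1-\lambda$, independently of $(U,X,Y)$. This scales both mutual informations by $\lambda$, so $\lambda I(U;Y)\le\eta(R)$. By data processing, $(1-\lambda)I(U;Y)\le(1-\lambda)I(U;X)=I(U;X)-R$, and \eqref{eq:erase} follows.

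Now \emph{fix a realization} of $\pi_1,\ldots,\pi_n$. Let $p:=\min_xP_X(x)$, $L:=\log(1/p)$, and
\begin{equation}\label{eq:s}
s:=\frac1p\sum_x\Big(\sum_t\pi_t(x)-nP_X(x)\Big)^+ .
\end{equation}
The vector $(n+s)P_X-\sum_t\pi_t$ is nonnegative and has total mass $s$, so it equals $s\pi_0$ for some pmf $\pi_0$. Let $U$ take each of the values $1,\ldots,n$ with probability $1/(n+s)$, and the value $0$ with probability $s/(n+s)$. Draw $X$ from $\pi_U$ and $Y$ from $W(\cdot|X)$. Then $U\to X\to Y$ and $(X,Y)\sim P_{XY}$ hold exactly. Since $D(\pi_0\|P_X)\le L$,
\begin{IEEEeqnarray}{rCl}
(n+s)I(U;X)&\le&\sum_tD(\pi_t\|P_X)+sL,\\
(n+s)I(U;Y)&\ge&\sum_tD(\sigma_t\|P_Y).
\end{IEEEeqnarray}
Multiplying \eqref{eq:erase} by $n+s$ and using $\eta(R)\le H(X)\le L$, we conclude that on every sample path
\begin{IEEEeqnarray}{rCl}
\sum_tD(\sigma_t\|P_Y)&\le&n\eta(R)+2Ls\nonumber\\
&&+\Big(\sum_tD(\pi_t\|P_X)-nR\Big)^+ .\IEEEeqnarraynumspace\label{eq:path}
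\end{IEEEeqnarray}
Here $s\preceq0$ by \eqref{eq:marginal}, and the last term is $\preceq0$ by \eqref{eq:rate}. Combining \eqref{eq:output} and \eqref{eq:path} proves the lemma.\hfill$\blacksquare$

\section{Exponentially Strong Converse}

The same proof also gives the stronger conclusion of \cite{HWS23}. This section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:exp}
Under \eqref{eq:model}, for each $\delta>0$ there are $C,\gamma>0$, depending only on $\delta$ and the source pmf, such that every code with $\beta_{k,n}\le2^{-n(\Theta_k+\delta)}$ has $1-\alpha_{k,n}\le C2^{-n\gamma}$.
\end{theorem}
\begin{IEEEproof}
Redefine $A\preceq B$ to mean that for each $\tau>0$ we have $P[A-B>n\tau]\le C2^{-n\gamma}$, with $C,\gamma>0$ depending only on $\tau$ and the source pmf. The properties listed after \eqref{eq:order} still hold by the union bound, and Rule (a) holds by Markov's inequality.

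Rule (b) holds under the stronger assumption $\E[2^{|Z_t|}|V_t]\le c$. Indeed, by Jensen's inequality, $\xi_t:=Z_t-\E[Z_t|V_t]$ then satisfies $\E[2^{|\xi_t|}|V_t]\le c^2$. For $|\lambda|\le1$, the exponential series gives $2^{\lambda u}\le1+\lambda u\ln2+\lambda^22^{|u|}$. Hence $\E[2^{\lambda\xi_t}|V_t]\le1+\lambda^2c^2$, and for $0<\lambda\le1$,
\begin{equation}
P\Big[\Big|\sum_t\xi_t\Big|>n\tau\Big]\le2\big(2^{-\lambda\tau}(1+\lambda^2c^2)\big)^n .
\end{equation}
The base of this power is less than one for small $\lambda$. The variables in \eqref{eq:Z} meet the stronger assumption. The first is bounded. For the second, $2^{|Z_t|}\le1/(\pi_t(X_t)P_X(X_t))$, whose conditional mean is at most $\sum_x1/P_X(x)$. The third is treated like the second.

The derivation of \eqref{eq:Lambda} used nothing else about $\preceq$, so \eqref{eq:Lambda} holds in the new sense. Finally, \eqref{eq:lr} with $f=\one_{\mathcal A}$ gives
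\begin{equation}
1-\alpha_{k,n}\le P\big[\Lambda_k>n(\Theta_k+\tfrac\delta2)\big]+2^{n(\Theta_k+\delta/2)}\beta_{k,n},
\end{equation}
and both terms decay exponentially.
\end{IEEEproof}

\section{Conclusions and Outlook}

For finite-alphabet memoryless sources that are Markov along the line, the strong converse for $K$-hop testing against independence follows by applying the steps of the weak converse to log-likelihood ratios instead of their means. The decision rule enters only in the last step, so the source law is never altered and every Markov chain in the proof is exact. The auxiliary variable is a time index, together with one extra symbol that corrects the source marginal. We did not optimize the constant in Theorem~\ref{thm:finite}. A natural next question is the exact coefficient of $\sqrt n$ for $K\ge2$, for which the finer martingale analysis of \cite{Zhou} may be useful.

\appendix[Achievability]

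We recall the known proof of Theorem~\ref{thm:ach} \cite{AC,SWW}, using the typicality lemmas of \cite[Chapters~2 and~3]{EGK}. Fix $\delta>0$ and typicality parameters $0<\mu'<\mu$. For each $\ell$, choose $U_\ell$ with $I(U_\ell;Y_{\ell-1})<R_\ell$ and $I(U_\ell;Y_\ell)\ge\eta_\ell(R_\ell)-\delta$, by erasing a maximizer in \eqref{eq:eta} with small probability. By the covering lemma, there are codebooks of $2^{\lfloor nR_\ell\rfloor}$ words such that, with probability tending to one, some word is $\mu'$-jointly typical with $Y_{\ell-1}^n$.

Terminal $\ell-1$ sends the index of the first such word, provided that one exists and, if $\ell\ge2$, that its own guess is $0$. Otherwise it sends the empty string. Terminal $\ell$ guesses $0$ exactly when it receives the index of a word that is $\mu$-jointly typical with $Y_\ell^n$.

Under $\mathcal H=0$, the conditional typicality lemma shows that all terminals guess $0$ with probability tending to one. Under $\mathcal H=1$, the sequence $Y_\ell^n$ is independent of $\M_\ell$. For small $\mu$ and large $n$, the joint typicality lemma then gives
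\begin{equation}
\beta_{\ell,n}\le\beta_{\ell-1,n}\,2^{-n(I(U_\ell;Y_\ell)-\delta)},\qquad\beta_{0,n}:=1 .
\end{equation}
So the exponents $\Theta_k-2k\delta$ are simultaneously achievable, and letting $\delta\to0$ finishes the proof.

\end{document}
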